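\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption #1.}\itshape}{\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dg}{\mathsf{D}}
\newcommand{\Tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Spatio-Temporal Weighted Regression under Fractional-Colored and Other Long Memory Noises: Optimal weights and exact minimax inference}
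\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geographically and temporally weighted regression (GTWR) weights each observation by a function of an ellipsoidal space-time distance. We ask how accurate any estimator can be in this model, and which weights reach that accuracy. The noise is fractional in time and colored in space or, more generally, is a stationary Gaussian field whose covariance has a nonnegative scaling limit, in at most three space dimensions. Under curvature bounds on the coefficients, we find the rate and the constant of the shortest honest confidence interval. For the intercept, no estimator improves on GTWR, even in the constant, whatever the anisotropy of the noise. The optimal kernel is an explicit power of the Epanechnikov kernel, and under strong memory it increases with distance inside its window. The slopes can be estimated at the rate for independent data, however long the memory of the noise and of the covariates. This requires a non-diagonal weight matrix when the interaction is strong, since the usual weights then lose a power of the sample size. Both sets of weights can be learned from the data without a parametric model for the noise.
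\end{abstract}

\noindent\textbf{Keywords:} Geographically and Temporally Weighted Regression $\cdot$ Fractional Colored Noise $\cdot$ Minimax Estimation $\cdot$ Optimal Kernel

\medskip
\noindent\textbf{MSC:} Primary 62M30, Secondary 62G08, 62C20, 62G15.

\section{Introduction}

Geographically and temporally weighted regression is a standard tool for mapping how the relation between a response and its covariates changes over a region and over time. It was developed for house prices \cite{HWB,FCY}, and recent versions give each coefficient its own bandwidths \cite{GMS}. The method rests on a choice of weights. The usual choice for an observation at space-time lag $z=(t,u)$ is a decreasing function of the distance given by
\begin{equation}\label{dist}
\mathrm{dist}(z)^2=\mu^t t^2+\mu^s|u|^2,
\end{equation}
where the scale factors $\mu^t,\mu^s$ are tuned numerically.

Ferm\'in, G\'omez, Torres, Araya and Roa \cite{FGTAR} studied the consistency of weighted least squares in the model
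\begin{equation}\label{model}
Y_l=\beta_0(z_l)+\sum_{j=1}^p\beta_j(z_l)X_{l,j}+\epsilon_l,\qquad z_l\in\RR\times\RR^d .
\end{equation}
Their covariates interact weakly or strongly, and their noise has Hurst index $H$ in time and a Riesz covariance of order $\alpha$ in space. Consistency does not tell us which weights to use, how to attach a confidence interval to the estimate, or whether another method would do better. There is reason to doubt the usual weights. The covariance $|t|^{2H-2}|u|^{\alpha-d}$ has unbounded level sets that look nothing like ellipsoids, and a diagonal weight matrix ignores correlation.

In this work we answer these questions for $d\le3$. Let the grid have mesh $1/N$, and put $D=d+1$, $\theta=2H-1+\alpha$ and $\kappa=D-\theta$. We measure an estimator by the half-length of the shortest honest confidence interval centered at it, and we compare all estimators, including nonlinear ones that know the law of the noise.

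\begin{enumerate}
\item[i)] For the intercept, the minimax half-length is asymptotic to $L_0N^{-2\kappa/(4+\kappa)}$, with a constant $L_0$ that we identify. GTWR with a suitable ellipsoidal distance and the kernel
\begin{equation}\label{kernelintro}
\big(1-\mathrm{dist}(z)^2\big)_+^{\,1-\theta/2}
\end{equation}
attains this constant, or comes arbitrarily close to it if the best ellipsoid is degenerate (Theorem \ref{th1}). The same is true for every Gaussian noise whose covariance has a nonnegative scaling limit, with any anisotropy. For fractional-colored noise the optimal ratio $\mu^t/\mu^s$ has a closed form, and when $\theta>2$ weights that decay with distance cannot be optimal (Corollary \ref{cor}).

\item[ii)] For the slopes, the minimax rate is $N^{-2D/(4+D)}$, as for independent data. A non-diagonal weight matrix attains it. Its constant is also exact, under a condition that always holds for one covariate or for uncorrelated covariates (Theorem \ref{th2}). Under strong interaction, diagonal kernel weights lose a power of $N$ (Proposition \ref{diag}).

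\item[iii)] The weights and the confidence intervals in i) and ii) are computed from the data. Neither the memory, the anisotropy, nor the law of the covariates has to be known or parametrized.
\end{enumerate}

For independent errors, minimax weights over our smoothness class go back to Sacks and Ylvisaker \cite{SY}. The linear minimaxity of the Epanechnikov kernel, which is \eqref{kernelintro} with $\theta=0$, is due to Fan \cite{Fan} and, in several variables, to Fan et al.\ \cite{FGGBE}. For a known covariance, Donoho \cite{Don} and Armstrong and Koles\'ar \cite{AK} reduce optimal confidence intervals to a convex program, and our lower bounds follow their duality between weights and least favorable functions. Under long memory, optimal rates for a trend in one variable were found by Hall and Hart \cite{HH} and by Feng and Beran \cite{FB}. Frequency weighting for constant slopes with long memory in both errors and regressors is due to Robinson and Hidalgo \cite{RH,HR}, and our slope estimator is a local version of their idea. To our knowledge, exact minimax constants and optimal weights for model \eqref{model} under long memory were not known, even for a known noise.

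The kernel \eqref{kernelintro} is known in potential theory as a Barenblatt profile. Carrillo and Shu \cite{CS} and Frank et al.\ \cite{FMMRSV} showed that such profiles on ellipsoids minimize anisotropic Riesz energies with quadratic confinement, and we borrow their plane wave computation. The main theorem of \cite{FMMRSV} assumes that the interaction is continuous on the sphere, which fails here. We also need to bound the potential from both sides. We therefore include a proof of the estimate that we use.

The paper is arranged as follows. Section 2 describes the model, the noise, the covariates and the estimators. Section 3 states the auxiliary lemmas and proves the main results. Section 4 gives the weights in closed form for fractional-colored noise. The lemmas are proved in the Appendix.

\section{The model}

\subsection{Weighted regression model}

Let $1\le d\le3$ and $D=d+1$. We observe $(X_l,Y_l)$ from \eqref{model} at the $n=(2N+1)^D$ sites $z_l=l/N$, where $l\in\ZZ^D$ and $|l|_\infty\le N$. We write $X_{l,0}=1$ and estimate the coefficients at the origin.

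\begin{assumption}{M1}
The fields $(\epsilon_l)$ and $(X_l)$ are independent.
\end{assumption}

\begin{assumption}{M2}
Positive definite $D\times D$ matrices $Q_0,\dots,Q_p$ are given. The vector $\beta=(\beta_0,\dots,\beta_p)$ belongs to the class $\B$ of deterministic functions such that, for some vectors $\dot\beta_j$,
\[
\beta_j(z)=\beta_j(0)+\dot\beta_j\cdot z+\beta_j^\circ(z),\qquad |\beta_j^\circ(z)|\le\tfrac12z^TQ_jz .
\]
\end{assumption}

Fix $\eta\in(0,1/2)$ and let $\zeta=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard normal distribution function. Following Huber \cite{Hub}, the risk $\rho_j(T)$ of an estimator $T$ of $\beta_j(0)$ is the infimum of the numbers $r\ge0$ such that
\[
\PP_\beta\big(T>\beta_j(0)+r\big)\le\eta\quad\text{and}\quad \PP_\beta\big(T<\beta_j(0)-r\big)\le\eta\qquad\text{for all }\beta\in\B .
\]
The minimax risk is $\rho_j^*=\inf_T\rho_j(T)$. The infimum runs over all measurable functions of the data, which may depend on the laws of $\epsilon$ and $X$.

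\subsection{Fractional-colored noise}

On $\RR^k$ let $\Lambda_{k,a}(dx)=|x|^{a-k}dx$ for $0<a<k$, and let $\Lambda_{k,0}=\delta_0$. For $H\in[1/2,1)$, $\alpha\in[0,d)$ and $\sigma>0$, let $W^H$ be the centered Gaussian noise on $\RR^D$ with
\begin{equation}\label{fc}
\E\,W^H(A)W^H(B)=\int|A\cap(B+y)|\,\Lambda(dy),\qquad \Lambda=\sigma^2\Lambda_{1,2H-1}\otimes\Lambda_{d,\alpha}.
\end{equation}
By fractional-colored noise we mean $\epsilon_l=W^H(V_l)$, where $V_l=l+[-\frac12,\frac12)^D$. In \cite{FGTAR} the cells shrink, so the variance of each error tends to zero. Here it stays fixed. We do not treat $\alpha<0$.

Only two properties of this noise will be used, and the second is needed only for the slopes.

\begin{assumption}{N1}
The field $(\epsilon_l)_{l\in\ZZ^D}$ is centered, stationary and Gaussian, with covariance $\gamma$. There are $\theta\in[0,D)$ and a nonzero, nonnegative Radon measure $\Lambda$ such that, as $R\to\infty$,
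\[
\sum_{|l|\le R}|\gamma(l)|=O(R^\theta),\qquad \Lambda_R:=R^{-\theta}\sum_l\gamma(l)\,\delta_{l/R}\longrightarrow\Lambda\quad\text{vaguely}.
\]
\end{assumption}

\begin{assumption}{N2}
The noise has a spectral density $f$ with respect to the uniform probability $\lambda$ on the torus, and $\inf f>0$. The function $\tilde f=g^2f$ has a H\"older continuous version, where
$g(\xi)=(1-\cos\xi_0)\sum_{i=1}^d(1-\cos\xi_i)$.
\end{assumption}

\begin{lemma}\label{lem-fc}
Fractional-colored noise satisfies N1 and N2, with $\theta=2H-1+\alpha$ and with $\Lambda$ as in \eqref{fc}.
\end{lemma}
\begin{proof}See Appendix \ref{ap-fc}.\end{proof}

Assumption N1 also covers every absolutely summable covariance with nonzero sum, and every covariance $\gamma(l)\sim|l|^{\theta-D}a(l/|l|)$ with $0<\theta<D$ and $a$ positive and continuous.

Put $\kappa=D-\theta$, $\check\varphi(z)=\varphi(-z)$ and $\F\varphi(\xi)=\int e^{-iz\cdot\xi}\varphi(z)dz$. For real $\varphi\in C_c(\RR^D)$,
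\begin{equation}\label{psd}
\int\varphi*\check\varphi\,d\Lambda_R=R^{-\theta}\int_{[0,1/R)^D}\Var\Big(\sum_l\varphi(y+l/R)\epsilon_l\Big)dy\ge0 .
\end{equation}
Hence $\Lambda$ is symmetric and positive definite. It also satisfies $\Lambda(cA)=c^\theta\Lambda(A)$. By the Bochner--Schwartz theorem there is a symmetric tempered measure $\mu\ge0$ with $\int\varphi\,d\Lambda=\int\F\varphi\,d\mu$ for Schwartz functions $\varphi$, and $\mu(cA)=c^\kappa\mu(A)$. For an integrable function or finite measure $\varphi$, and a positive definite matrix $S$, we define
\[
\En(\varphi)=\int|\F\varphi|^2d\mu,\qquad \Psi(S)=\int e^{-\xi^TS\xi}\mu(d\xi)=\int\phi_{2S}\,d\Lambda ,
\]
where $\phi_S$ is the $\mathcal N(0,S)$ density. By H\"older's inequality, $\Psi$ is log-convex. Smoothing with a Gaussian density shows that $\En(\varphi)=\int\varphi*\check\varphi\,d\Lambda$ for $\varphi\in C_c$.

\subsection{Correlated covariates}

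\begin{assumption}{C1}
The field $X_l=(X_{l,1},\dots,X_{l,p})^T$, $l\in\ZZ^D$, is strictly stationary and centered, with finite moments of all orders and a spectral density matrix $f_X$. The matrix $\chi=\E X_0X_0^T$ is invertible.
\end{assumption}

\begin{assumption}{C2}
For all $i,j$ and $k\in\ZZ^D$, $\Cov(X_{0,i}X_{k,j},\,X_{l,i}X_{l+k,j})\to0$ as $|l|\to\infty$.
\end{assumption}

\begin{remark}
No rate of decay is imposed, so the interaction may be weak or strong. For Gaussian covariates C2 follows from C1. The covariates are stationary on the lattice, like the space-time autoregressions simulated in \cite{FGTAR}. A single continuous field sampled more and more densely leads to a different problem, see \cite{DS}.
\end{remark}

Let $a_l=a_{N,l}$ be deterministic, with $\sum|a_l|=O(1)$ and $\max|a_l|\to0$. Computing variances and separating near from distant pairs gives
\begin{equation}\label{lln}
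\sum_la_lX_{l,i}\to0,\qquad \sum_la_l\big(X_{l,i}X_{l+k,j}-\E X_{0,i}X_{k,j}\big)\to0\qquad\text{in }L^2 .
\end{equation}

\subsection{The weighted least squares estimator}

We use the local linear form of the method, as in \cite{WMY}. Given a bandwidth $h$, put $R=Nh$ and let $Z$ be the matrix with rows $Z_l^T=(X_{l,j},X_{l,j}\,l^T/R)_{0\le j\le p}$. For a weight matrix $\W$, the estimate of $\beta_j(0)$ is the entry of
\begin{equation}\label{wls}
(Z^T\W Z)^{-1}Z^T\W Y
\end{equation}
that belongs to the column $(X_{l,j})_l$. The GTWR estimator with kernel $K$ uses
\[
\W=\diag\big(w_l(K)\big),\qquad w_l(K)=\int_{V_l/R}K(z)\,dz .
\]
Some quantities below are undefined on events whose probability tends to zero. They are given arbitrary values there.

\subsubsection*{Pilot covariances}
Let $m=\lfloor\sqrt N\rfloor$ and $I_m=\{|l|_\infty\le m\}$. Let $e_l$ be the residuals of the ordinary least squares regression of $Y$ on $Z$ over $I_m$, with $e_l=0$ outside $I_m$. Put $\hat\gamma(k)=|I_m|^{-1}\sum_le_le_{l+k}$.

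\begin{lemma}\label{lem-pilot}
Under M1, M2, N1 and C1, $\E|\hat\gamma(k)-\gamma(k)|\le C(m^{-\kappa/2}+|k|/m)$ for all $k\in\ZZ^D$ and $\beta\in\B$.
\end{lemma}
\begin{proof}See Appendix \ref{ap-pilot}.\end{proof}

\subsubsection*{Weights for the intercept}
Write $x_+^a=x^a\mathbf 1_{x>0}$. For positive definite $S$, let $K_{\theta,S}$ be the probability density
\begin{equation}\label{kernel}
K_{\theta,S}(z)\propto\Big(1-\frac{z^TS^{-1}z}{D-\theta+4}\Big)_+^{1-\theta/2}.
\end{equation}
It is integrable because $\theta<D\le4$. We define
\begin{equation}\label{L}
L(S)=\tfrac12\tr(Q_0S)+\zeta\sqrt{c_\kappa\Psi(S)},\qquad c_\kappa=\frac{2^{\kappa+2}\,\Gamma(2+\kappa/2)}{(\kappa+4)^{1+\kappa/2}},\qquad L_0=\inf_{S\succ0}L(S).
\end{equation}
The function $L$ is smooth and convex. We have $L_0>0$, since $\Psi(S)\ge\|S\|^{-\kappa/2}\Psi(I)$.

The infimum may be approached at a singular matrix, so we allow a tolerance $\tau\ge0$. We call $\tau$ \emph{admissible} if $L(S)-\tau\log\det S$ has a unique minimizer $S_\tau\succ0$. Every $\tau>0$ is admissible, by strict convexity and coercivity. For fractional-colored noise $\tau=0$ is admissible under the conditions of Corollary \ref{cor}, which always hold if $d\le2$.

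For $r\ge1$ put
\[
\hat\Psi_r(S)=r^{-D}\sum_k\hat\gamma(k)\phi_{2S}(k/r)=\frac1{(2\pi)^D|I_m|}\int_{\RR^D}e^{-r^2\xi^TS\xi}\Big|\sum_le_le^{il\cdot\xi}\Big|^2d\xi .
\]
With $r=N^{1/24}$, the estimator $\hat\beta_0$ is built in three steps.
\begin{enumerate}
\item Let $\hat\kappa$ be the point of $[1/\log N,D]$ nearest to $\log\big(\hat\Psi_r(I)/\hat\Psi_{r^2}(I)\big)/\log r$. Put $\hat\theta=D-\hat\kappa$ and $\hat h=N^{-\hat\kappa/(4+\hat\kappa)}$.
\item Define $\hat L$ by \eqref{L}, with $\hat\kappa$ and $r^{\hat\kappa}\hat\Psi_r$ in place of $\kappa$ and $\Psi$. Let $\hat S$ minimize the convex function $\hat L(S)-\tau\log\det S$.
\item Let $\hat\beta_0$ be the GTWR estimate with kernel $K_{\hat\theta,\hat S}$ and bandwidth $\hat h$.
\end{enumerate}

\subsubsection*{Weights for a slope}
Fix $j\ge1$, and take $h=N^{-D/(4+D)}$ and $R=Nh$. Under N2 and C1 the matrix
\[
\I=\int f_X/f\,d\lambda
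\]
is real and positive definite. Put $v_j=(\I^{-1})_{jj}$. For $a>0$ let $F_a(z)=(a-\frac12z^TQ_jz)_+$ and $K^{(a)}=F_a/\int F_a$. Let $L_j$ be the value of $a$ for which $\int F_a^2=\zeta^2v_j$. If $\omega_D$ is the volume of the unit ball, then
\begin{equation}\label{Lj}
L_j=\frac12\left(\frac{(D+2)(D+4)\,\zeta^2v_j\sqrt{\det Q_j}}{2\omega_D}\right)^{2/(D+4)} .
\end{equation}

On $\ell^2(\ZZ^D)$, let $\Dg_\varphi$ be multiplication by $\varphi(l/R)$, and let $\Tp_q$ be convolution with the Fourier coefficients of $q$. Let $\mathsf F_N$ be the product Fej\'er kernel of order $k_N=\lceil\log N\rceil$, and let $\delta_N=1/\log k_N$. We put
\[
\hat q=\Big(\delta_N+\mathsf F_N*\big(g^2\textstyle\sum_k\hat\gamma(k)e^{-ik\cdot\xi}\big)\Big)^{-1},\qquad
\W_a=\Tp_g\,\Dg_{\sqrt{K^{(a)}}}\,\Tp_{\hat q}\,\Dg_{\sqrt{K^{(a)}}}\,\Tp_g .
\]
Thus the data are differenced, tapered, and then weighted by frequency. The matrix $\W_a$ involves only sites with $|l|\le CR$. The filter $\Tp_g$ is even and has sum zero, so it annihilates affine functions, and we drop the intercept columns from $Z$.

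Let $X$ be the $n\times p$ matrix of covariates. Compute \eqref{Lj} with $\hat\I=R^{-D}X^T\W_1X$ in place of $\I$, and round the result to the nearest multiple of $1/k_N$. This gives $\hat L_j$. The estimator $\hat\beta_j$ is \eqref{wls} with $\W=\W_{\hat L_j}$.

\section{Optimality}

\begin{remark}
Assumptions M1, M2, N1, C1 and C2 hold throughout this section. The symbols $o_P$, $O_P$ and $\Rightarrow$ refer to $N\to\infty$ along an arbitrary sequence of coefficients in $\B$, so the statements are uniform over $\B$. Positive constants $c,C$ do not depend on $N$ or $\beta$.
\end{remark}

We need four lemmas. The first gives criteria for upper and lower bounds on the risk.

\begin{lemma}\label{lem-risk}
\begin{enumerate}
\item[i)] Suppose that $h^{-2}(T-\beta_j(0))-b_N(\beta)\Rightarrow\mathcal N(0,v)$, where $v>0$, $b_N$ is deterministic and $\sup_\B|b_N|\to b$. Then $\rho_j(T)=(b+\zeta\sqrt v+o(1))h^2$. An interval with center $T$ and half-length $(b+\zeta\sqrt v+o_P(1))h^2$ has both one-sided error probabilities at most $\eta+o(1)$.
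\item[ii)] Let $\beta^N\in\B$ and $s_l=\sum_{i=0}^p\beta_i^N(z_l)X_{l,i}$. Suppose that
$|\sum a_ls_l|\le\Delta_N\sd(\sum a_l\epsilon_l)$ for all deterministic $(a_l)$, where $\Delta_N$ is a function of $X$ with $\Delta_N\le\zeta'+o_P(1)$ and $\zeta'<\zeta$. Then $\rho_j^*\ge\beta_j^N(0)$ for large $N$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{ap-risk}.\end{proof}

The second lemma describes the potential of the kernel \eqref{kernel}. A multiple of this potential will be the least favorable intercept.

\begin{lemma}\label{lem-pot}
Let $K=K_{\theta,S}$.
\begin{enumerate}
\item[i)] $\int zz^TK(z)dz=S$ and $\En(K)=c_\kappa\Psi(S)$.
\item[ii)] $\Lambda*K$ has a bounded continuous version $U$. There is a symmetric matrix $M$ such that
\begin{equation}\label{twosided}
0\le U(0)-U(z)\le z^TMz\qquad\text{for all }z\in\RR^D,
\end{equation}
with equality on the right for $z$ in the support of $K$.
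\item[iii)] If $\nu$ is a probability measure with $\En(\nu)<\infty$, then $\int U\,d\nu=\int\F K\,\overline{\F\nu}\,d\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{ap-pot}.\end{proof}

The third lemma passes from the scaling limit back to the lattice. Some care is needed because $K_{\theta,S}$ is unbounded when $\theta>2$.

\begin{lemma}\label{lem-sums}
Let $\vartheta_0=(\theta,S)$ with $S\succ0$, and let $k\ge2$. Let $(A_l)$ be random variables independent of $\epsilon$, with $\|A_l\|_{L^k}\le1$. The constants below do not depend on $(A_l)$ or on $R\ge1$.
\begin{enumerate}
\item[i)] If $\varphi\in C_c$ or $\varphi=K_{\vartheta_0}$, then $R^{\kappa/2}\|\sum w_l(\varphi)A_l\epsilon_l\|_{L^k}\le C_k$, and $R^\kappa\Var(\sum w_l(\varphi)\epsilon_l)\to\En(\varphi)$ as $R\to\infty$.
\item[ii)] There are a neighborhood $\Theta$ of $\vartheta_0$ in $[0,D)\times\{S\succ0\}$ and $c>0$, not depending on $k$, such that for $\vartheta,\vartheta'\in\Theta$ and $\varphi=K_\vartheta-K_{\vartheta'}$,
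\[
\Big\|\sum_lw_l(\varphi)A_l\Big\|_{L^k}+R^{\kappa/2}\Big\|\sum_lw_l(\varphi)A_l\epsilon_l\Big\|_{L^k}\le C_k|\vartheta-\vartheta'|^c .
\]
\item[iii)] Let $\varphi=\varphi_1*\varphi_2$ with $\varphi_1,\varphi_2\in C_c^\infty$ even. The functions $U_R=\Lambda_R*\varphi$ are even and uniformly bounded, and they converge to $\Lambda*\varphi$ in $C^2$ on compact sets. Uniformly over finitely supported deterministic $(a_l)$,
\begin{equation}\label{cm}
\Big|\sum_la_lU_R(l/R)\Big|\le\big(\En(\varphi)^{1/2}+o(1)\big)R^{\kappa/2}\sd\Big(\sum_la_l\epsilon_l\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{ap-sums}.\end{proof}

The last lemma is used for the slopes. We write $x^i=(R^{-D/2}X_{l,i})_l$ and $\I_{i0}=0$.

\begin{lemma}\label{lem-per}
Assume N2 and let $R\to\infty$. Let $a_N$ be uniformly bounded even real functions on the torus that converge to $1/f$ uniformly on compact subsets of $\{g\ne0\}$. Let $\varphi\in C_c$, and let $\psi_N$ be deterministic, uniformly bounded and supported in a fixed ball. Then for $1\le i\le p$ and $0\le i'\le p$,
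\[
\big\langle\Dg_\varphi x^i,\ \Tp_{a_N}\Dg_{\psi_N}x^{i'}\big\rangle=\I_{ii'}\,R^{-D}\sum_l(\varphi\psi_N)(l/R)+o_P(1).
\]
\end{lemma}
\begin{proof}See Appendix \ref{ap-per}.\end{proof}

We can now state the first main result.

\begin{theorem}\label{th1}
Let $d\le3$, assume M1, M2, N1, C1 and C2, and put $h=N^{-\kappa/(4+\kappa)}$. Then
\[
\rho_0^*=(L_0+o(1))\,h^2 .
\]
For every admissible $\tau$ the estimator $\hat\beta_0$, which uses only the data, $Q_0$, $\eta$ and $\tau$, satisfies
\[
\rho_0(\hat\beta_0)=(L(S_\tau)+o(1))\,h^2,\qquad L_0\le L(S_\tau)\le L_0+\tau D .
\]
The interval $\hat\beta_0\pm\hat h^2\hat L(\hat S)$ has both one-sided error probabilities at most $\eta+o(1)$, uniformly over $\B$.
\end{theorem}

\begin{proof}
Put $R=Nh$, so that $h^2=R^{-\kappa/2}$. Write $S=S_\tau$, $K=K_{\theta,S}$ and $E=\En(K)$. Since $\nabla L(S)=\tau S^{-1}$, convexity gives
\[
L(S')\ge L(S)+\tau\tr\big(S^{-1}(S'-S)\big)\ge L(S)-\tau D
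\]
for every $S'\succ0$. Hence $L(S)\le L_0+\tau D$.

\medskip\noindent\emph{Step 1: the estimated weights.}
Let $r\to\infty$ with $r\le N^{1/12}$, and fix $S'\succ0$. By Lemma \ref{lem-pilot},
\[
\E\Big|r^\kappa\hat\Psi_r(S')-\int\phi_{2S'}\,d\Lambda_r\Big|\le Cr^\kappa\big(m^{-\kappa/2}+r/m\big)\to0,
\]
because $\kappa\le4$. The integral tends to $\Psi(S')$ by N1, since $|\Lambda_r|(\{|z|\le t\})\le Ct^\theta$ for $t\ge1$.

Taking $r=N^{1/24}$ and $r=N^{1/12}$ gives $\hat\kappa=\kappa+o_P(1/\log N)$. Therefore $\hat h/h\to1$, and $\hat L\to L$ pointwise, in probability. The function $\hat L$ is convex, so the convergence is uniform on compact sets \cite{Pol}. As $S$ is the unique minimizer of the limit, $\hat S\to S$ and $\hat L(\hat S)\to L(S)$ in probability. It follows that $\hat\beta_0$ is the GTWR estimate with the deterministic bandwidth $h$ and the kernel $K_{\hat\vartheta}$, where
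\[
\hat\vartheta=\big(\hat\theta,(\hat h/h)^2\hat S\big)\to\vartheta_0=(\theta,S)\quad\text{in probability}.
\]

\medskip\noindent\emph{Step 2: the upper bound.}
For the kernel $K_\vartheta$ and $w_l=w_l(K_\vartheta)$, the estimation error divided by $h^2$ is the first entry of $G^{-1}(B+\Xi)$, where
\[
G=\sum_lw_lZ_lZ_l^T,\qquad B=\sum_lw_lZ_l\sum_{i=0}^p\frac{\beta_i^\circ(z_l)}{h^2}X_{l,i},\qquad \Xi=R^{\kappa/2}\sum_lw_lZ_l\epsilon_l .
\]
Only sites with $|l|\le CR$ occur, and there $|\beta_i^\circ(z_l)|\le Ch^2$. So Lemma \ref{lem-sums} ii) applies to every entry of $G$, $B$ and $\Xi$, with any $k$. By Kolmogorov's criterion these sums are stochastically equicontinuous in $\vartheta$, uniformly in $N$ and $\beta$. We may thus replace $\hat\vartheta$ by $\vartheta_0$, at a cost of $o_P(1)$.

At $\vartheta_0$, \eqref{lln} gives $G\to\diag(1,\chi)\otimes\diag(1,S)$ in probability. The vectors $B$ and $\Xi$ are $O_P(1)$. By \eqref{lln} again, the first entry of $B$ is $b_N(\beta)+o_P(1)$, where
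\[
b_N(\beta)=h^{-2}\sum_lw_l\beta_0^\circ(z_l),\qquad \sup_\B|b_N|\to\tfrac12\tr(Q_0S).
\]
The first entry of $\Xi$ is Gaussian, and its variance tends to $E=c_\kappa\Psi(S)$ by Lemmas \ref{lem-sums} i) and \ref{lem-pot} i). Hence
\[
h^{-2}\big(\hat\beta_0-\beta_0(0)\big)-b_N(\beta)\Rightarrow\mathcal N(0,E).
\]
Lemma \ref{lem-risk} i) now gives the assertions about $\hat\beta_0$. Letting $\tau\downarrow0$ gives $\limsup h^{-2}\rho_0^*\le L_0$.

\medskip\noindent\emph{Step 3: the least favorable intercept.}
Let $U$ and $M$ be as in Lemma \ref{lem-pot}. Parts ii) and iii) of that lemma give
\[
E=U(0)-\tr(MS),\qquad \int UK_{\theta,S'}\ge U(0)-\tr(MS')\quad\text{for all }S'\succ0 .
\]
Expanding $\En(K_{\theta,S'}-K)\ge0$, we obtain
\[
c_\kappa\Psi(S')\ge2\int UK_{\theta,S'}-E\ge E-2\tr\big(M(S'-S)\big),
\]
with equality at $S'=S$. So the gradient of $c_\kappa\Psi$ at $S$ is $-2M$, and the equation $\nabla L(S)=\tau S^{-1}$ reads
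\[
\zeta E^{-1/2}M=\tfrac12Q_0-\tau S^{-1}.
\]
By \eqref{twosided}, the function $F=\zeta E^{-1/2}U$ therefore satisfies
\begin{equation}\label{F}
|F(z)-F(0)|\le\tfrac12z^TQ_0z,\qquad F(0)=\zeta E^{-1/2}\big(E+\tr(MS)\big)=L(S)-\tau D .
\end{equation}

\medskip\noindent\emph{Step 4: the lower bound.}
Let $\psi_\varepsilon$ be an even smooth probability density supported in $\{|z|\le\varepsilon\}$. Put
\[
\varphi=K*\psi_\varepsilon*\psi_\varepsilon,\qquad U^\varepsilon=\Lambda*\varphi=U*\psi_\varepsilon*\psi_\varepsilon,\qquad U_R=\Lambda_R*\varphi .
\]
Then $\En(\varphi)\le E$. We use the seminorm $[u]=\sup_{z\ne0}|u(z)-u(0)|/|z|^2$.

The function $U$ is a quadratic polynomial near the origin. For small $\varepsilon$, the difference $U^\varepsilon-U$ is thus constant on a fixed neighborhood of the origin. It is also bounded and tends to zero locally uniformly, so $[U^\varepsilon-U]\to0$ as $\varepsilon\to0$. For fixed $\varepsilon$, the functions $U_R-U^\varepsilon$ are even, uniformly bounded, and tend to zero in $C^2$ on compact sets, by Lemma \ref{lem-sums} iii). Taylor's formula gives $[U_R-U^\varepsilon]\to0$.

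Fix $t\in(0,1)$ and put
\[
\beta_0^N(z)=t\zeta E^{-1/2}h^2\,U_R(z/h),\qquad \beta_1^N=\dots=\beta_p^N=0 .
\]
By \eqref{F} and the two limits above, $\beta^N\in\B$ if $\varepsilon$ is small and $N$ is large. By \eqref{cm}, the hypothesis of Lemma \ref{lem-risk} ii) holds with $\Delta_N=t\zeta+o(1)$. Hence
\[
\liminf h^{-2}\rho_0^*\ge t\zeta E^{-1/2}U^\varepsilon(0).
\]
As $\varepsilon\downarrow0$ and then $t\uparrow1$, the right side tends to $F(0)\ge L_0-\tau D$. Letting $\tau\downarrow0$ completes the proof.
\end{proof}

Our second main result concerns the slopes.

\begin{theorem}\label{th2}
Assume also N2. Let $1\le j\le p$ and $h=N^{-D/(4+D)}$. Let $t_j>0$ be the largest $t\le1$ such that $t\,|(\I^{-1})_{ij}|\,Q_j\preceq v_jQ_i$ for $1\le i\le p$. Then
\[
(t_jL_j+o(1))\,h^2\le\rho_j^*\le\rho_j(\hat\beta_j)=(L_j+o(1))\,h^2 .
\]
The interval $\hat\beta_j\pm h^2\hat L_j$ has both one-sided error probabilities at most $\eta+o(1)$, uniformly over $\B$.
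\end{theorem}

We have $t_j=1$, so that $\hat\beta_j$ attains the exact minimax constant, in each of three cases: $p=1$; the covariate fields are mutually uncorrelated; or the bounds $Q_i$ for the other slopes are large enough. The estimator does not use those bounds.

\begin{proof}
Here $h^2=R^{-D/2}$. Write $F=F_{L_j}$ and $K=K^{(L_j)}$.

\medskip\noindent\emph{Step 1: the weight matrix.}
Let $q=(\delta_N+\mathsf F_N*\tilde f)^{-1}$. Since $\tilde f$ is H\"older continuous,
$\|\mathsf F_N*\tilde f-\tilde f\|_\infty=O(k_N^{-c})=o(\delta_N)$.
Therefore $q(\tilde f+\delta_N)\to1$ uniformly. As $\inf f>0$, both $g^2q$ and $g^2q^2\tilde f$ satisfy the conditions on $a_N$ in Lemma \ref{lem-per}.

The functions $1/q$ and $1/\hat q$ are trigonometric polynomials of degree $O(\log N)$, bounded below by $\delta_N$. Lemma \ref{lem-pilot} gives
\begin{equation}\label{qhat}
\|q\|_{C^{D+2}}=O\big((\log N)^C\big),\qquad \|\hat q-q\|_{C^{D+2}}=O_P(N^{-c}).
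\end{equation}
Let $\varphi$ be H\"older continuous of order $1/2$, and let $u$ be a smooth symbol with Fourier coefficients $u_k$. Then
\begin{equation}\label{comm}
\|\Dg_\varphi\Tp_u-\Tp_u\Dg_\varphi\|\le C\sum_k|u_k|\,(|k|/R)^{1/2}\le C\|u\|_{C^{D+2}}R^{-1/2}.
\end{equation}
By \eqref{qhat} and \eqref{comm}, $\W_a=\Dg_{K^{(a)}}\Tp_{g^2q}+o_P(1)$ in operator norm, locally uniformly in $a>0$. Lemma \ref{lem-per} then gives $\hat\I\to\I$ and $\hat L_j\to L_j$ in probability. Hence
\begin{equation}\label{Wapprox}
\W=\Dg_K\Tp_{g^2q}+o_P(1)\quad\text{in operator norm}.
\end{equation}

\medskip\noindent\emph{Step 2: Gram matrix and bias.}
We may set $Z$ and the $\beta_i^\circ$ equal to zero at the sites $|l|>CR$. By \eqref{Wapprox} and Lemma \ref{lem-per},
\[
R^{-D}Z^T\W Z\to\I\otimes\diag\Big(1,\int zz^TK\Big)\quad\text{in probability}.
\]
Let $Y_l^\circ=\sum_{i=0}^p\beta_i^\circ(z_l)X_{l,i}$. The same argument, with $\psi_N(z)=h^{-2}\beta_i^\circ(hz)$, shows that $h^{-2}R^{-D}Z^T\W Y^\circ=O_P(1)$. It also shows that the entries of this vector belonging to the columns of $X$ form $\I b+o_P(1)$, where
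\[
b_i=h^{-2}R^{-D}\sum_lK(l/R)\beta_i^\circ(z_l),\qquad 1\le i\le p .
\]

\medskip\noindent\emph{Step 3: the noise term.}
Let $y$ be a column of $R^{-D/2}Z$, so that $\|y\|=O_P(1)$. The corresponding entry of $h^{-2}R^{-D}Z^T\W\epsilon$ is
\begin{equation}\label{noise}
\big\langle\Dg_{\sqrt{K^{(a)}}}\Tp_{\hat q}\Dg_{\sqrt{K^{(a)}}}\Tp_gy,\ \tilde\epsilon\big\rangle,\qquad a=\hat L_j,\quad \tilde\epsilon=\Tp_g\epsilon .
\end{equation}
The spectral density $\tilde f$ of $\tilde\epsilon$ is bounded. For any $y'\in\ell^2$ that depends only on $X$, we therefore have
\begin{equation}\label{condvar}
\Var\big(\langle y',\tilde\epsilon\rangle\mid X\big)\le C\|y'\|^2,\qquad
\Var\big(\langle\Tp_{gq}y',\tilde\epsilon\rangle\mid X\big)=\langle y',\Tp_{g^2q^2\tilde f}\,y'\rangle\le C\|y'\|^2 .
\end{equation}

We first remove the dependence of $a$ on the noise. By \eqref{qhat}, the value of $\hat L_j$ before rounding is within $O_P(N^{-c})$ of the value $\bar L$ computed with $q$, which depends only on $X$. With probability tending to one, $\hat L_j$ is one of the two numbers $\lfloor k_N\bar L\rfloor/k_N$ and $(\lfloor k_N\bar L\rfloor+1)/k_N$. We let $a$ be either of them, and show that \eqref{noise} is within $o_P(1)$ of the same random variable in both cases.

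Next we replace $\hat q$ by $q$. This changes \eqref{noise} by $\sum_k(\hat q_k-q_k)\Xi_k$, where $\E(\Xi_k^2\mid X)\le C\|y\|^2$ by \eqref{condvar}, on the event that $a$ is close to $L_j$. The change is at most
\[
C\|\hat q-q\|_{C^{D+2}}\sum_k(1+|k|)^{-D-2}|\Xi_k|=o_P(1).
\]
By \eqref{comm} and the first bound in \eqref{condvar}, the resulting expression is $\langle\Tp_{gq}\Dg_{K^{(a)}}y,\tilde\epsilon\rangle+o_P(1)$. By the second bound we may replace $K^{(a)}$ by $K$.

The variables $\langle\Tp_{gq}\Dg_Ky,\tilde\epsilon\rangle$ are $O_P(1)$, and given $X$ they are centered and jointly Gaussian. For the columns of $X$, their conditional covariance matrix tends to $\I\int K^2$ by Lemma \ref{lem-per}. Together with Step 2, this gives
\[
h^{-2}\big(\hat\beta_j-\beta_j(0)\big)-b_j\Rightarrow\mathcal N\Big(0,\ v_j\int K^2\Big).
\]
On the support of $K$ we have $\frac12z^TQ_jz=L_j-F(z)$. Since $\int F^2=\zeta^2v_j$,
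\[
\sup_\B|b_j|\to L_j-\frac{\int F^2}{\int F},\qquad \zeta\Big(v_j\int K^2\Big)^{1/2}=\frac{\int F^2}{\int F}.
\]
Lemma \ref{lem-risk} i) gives the assertions about $\hat\beta_j$.

\medskip\noindent\emph{Step 4: the lower bound.}
Let $\pi_i=(\I^{-1})_{ij}/v_j$, so that $\pi_j=1$ and $\pi^T\I\pi=1/v_j$. For $0<t<t_j$, put $\beta_0^N=0$ and $\beta_i^N(z)=t\pi_ih^2F(z/h)$ for $i\ge1$. Then $\beta^N\in\B$, and its signal is $s=t\sum_i\pi_i\Dg_Fx^i$.

By the Cauchy--Schwarz inequality on the torus, the hypothesis of Lemma \ref{lem-risk} ii) can be checked with $\Delta_N^2=\langle s,\Tp_{1/f}s\rangle$. Lemma \ref{lem-per} gives
\[
\Delta_N^2\to t^2\,\pi^T\I\pi\int F^2=t^2\zeta^2\quad\text{in probability}.
\]
Hence $\rho_j^*\ge tL_jh^2$ for large $N$.
\end{proof}

The usual weights cannot replace those of Theorem \ref{th2} when the interaction is strong.

\begin{proposition}\label{diag}
Let $p=1$, and let $X$ be a fractional-colored field with exponent $\theta'=D-\kappa'$. Let $\tilde\beta_1$ be the GTWR slope estimate for an even probability density $K\in C_c$ with $K(0)>0$, and any deterministic bandwidths with $h\to0$ and $Nh\to\infty$. Put $\bar\kappa=\kappa+\kappa'$. Then, for large $N$,
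\[
\rho_1(\tilde\beta_1)\ge cN^{-2\bar\kappa/(4+\bar\kappa)} .
\]
If N2 holds and $\theta+\theta'>D$, this exceeds $\rho_1^*$ by a power of $N$.
\end{proposition}

\begin{proof}
Write $\tilde\beta_1=\sum a_lY_l$, where $(a_l)$ depends only on $X$ and $\sum a_l=0$. By \eqref{lln}, the Gram matrix tends to $\diag(1,\chi)\otimes\diag(1,\int zz^TK)$.

First take $\beta_0=0$ and $\beta_1(z)=\frac12z^TQ_1z$. Given $X$, the law of $\tilde\beta_1$ is symmetric about $h^2\big(\frac12\int z^TQ_1z\,K+o_P(1)\big)$. Since $\eta<1/2$, we get $\rho_1(\tilde\beta_1)\ge ch^2$.

Next take $\beta=0$, and let $\sigma_N$ be the standard deviation of $\tilde\beta_1$ given $X$. Apply Lemma \ref{lem-sums} iii) to $\varphi=\psi*\psi$, where $\psi\in C_c^\infty$ is an even probability density. Put
$y_l=U_R(l/R)-\sum_kw_k(K)U_R(k/R)$. By \eqref{cm},
\[
\sigma_N\ge cR^{-\kappa/2}\Big|\sum_la_ly_l\Big| .
\]
The intercept entries of $\sum w_l(K)Z_ly_l$ vanish, by centering and evenness. The other entries are $O_P(R^{-\kappa'/2})$, by Lemma \ref{lem-sums} i) applied to the field $X$. Let $U=\Lambda*\varphi$, and let $\En'$ be the energy attached to $X$. The same lemma gives
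\[
R^{\kappa'/2}\sum_la_ly_l=\frac{R^{\kappa'/2}}\chi\sum_lw_l(K)y_lX_l+o_P(1)\Rightarrow\mathcal N\Big(0,\ \chi^{-2}\En'\big(K\cdot(U-\textstyle\int UK)\big)\Big).
\]
The Laplacian of $U$ at the origin is $-\int|\xi|^2|\F\psi|^2d\mu<0$, so $U$ is not constant near the origin. The spectral measure in $\En'$ has a positive density. The limiting variance is therefore positive, and $R^{\bar\kappa/2}\sigma_N$ is bounded away from zero in probability. Since $\tilde\beta_1$ is conditionally centered Gaussian, $\rho_1(\tilde\beta_1)\ge cR^{-\bar\kappa/2}$.

Finally, $\max\{h^2,(Nh)^{-\bar\kappa/2}\}\ge N^{-2\bar\kappa/(4+\bar\kappa)}$, and $\theta+\theta'>D$ means $\bar\kappa<D$.
\end{proof}

\section{Explicit weights}

We return to fractional-colored noise. Put $\kappa_t=2-2H$ and $\kappa_u=d-\alpha$, so that $\kappa=\kappa_t+\kappa_u$. In this case $\Psi(I)=\sigma^2m_{1,2H-1}\,m_{d,\alpha}$, where $m_{k,a}=2^{a-k}\Gamma(a/2)/\Gamma(k/2)$ for $a>0$ and $m_{k,0}=(4\pi)^{-k/2}$.

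For a probability measure $\nu$, let
\[
L[\nu]=\tfrac12\int z^TQ_0z\,d\nu+\zeta\,\En(\nu)^{1/2}.
\]
If $\nu$ has an even density in $C_c$, Step 2 in the proof of Theorem \ref{th1} shows that GTWR with this kernel and bandwidth $h=N^{-\kappa/(4+\kappa)}$ has risk $(L[\nu]+o(1))h^2$.

\begin{corollary}\label{cor}
Let the noise be fractional-colored. Suppose that $\theta\le3$, or that $Q_0=\diag(q_t,q_uI_d)$.
\begin{enumerate}
\item[i)] The value $\tau=0$ is admissible. With this choice, $\rho_0(\hat\beta_0)/\rho_0^*\to1$.
\item[ii)] If $Q_0=\diag(q_t,q_uI_d)$, the optimal kernel is \eqref{kernelintro} for a distance of the form \eqref{dist}, and
\[
\frac{\mu^t}{\mu^s}=\frac{q_t}{q_u}\cdot\frac{1-\alpha/d}{2-2H},\qquad
L_0=\frac{4+\kappa}4\left[\zeta^4c_\kappa^2\Psi(I)^2\Big(\frac{2q_t}{\kappa_t}\Big)^{\kappa_t}\Big(\frac{2dq_u}{\kappa_u}\Big)^{\kappa_u}\right]^{1/(4+\kappa)} .
\]
\item[iii)] If $L[\nu_k]\to L_0$, then $\nu_k$ converges weakly to $K_{\theta,S_0}$. When $\theta>2$, the infimum of $L[\cdot]$ over densities that are nonincreasing along rays from the origin is strictly larger than $L_0$.
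\end{enumerate}
\end{corollary}

\begin{proof}
The measure $\mu$ has density $c\,|\xi_0|^{1-2H}|(\xi_1,\dots,\xi_d)|^{-\alpha}\ge c|\xi|^{-\theta}$. Hence $\Psi$ is strictly log-convex, and $L$ has at most one minimizer.

Let $\theta\le3$. The function $L$ extends to a lower semicontinuous coercive function on positive semidefinite matrices, where it has a minimizer $S$. Suppose that $Sv=0$ for a unit vector $v$. Then
\[
\lim_{\varepsilon\downarrow0}\frac{\Psi(S)-\Psi(S+\varepsilon vv^T)}\varepsilon=\int(v\cdot\xi)^2e^{-\xi^TS\xi}\mu(d\xi)=\infty,
\]
as one sees by integrating over the unit tube around $\RR v$. This contradicts minimality, so $S\succ0$.

Now let $Q_0=\diag(q_t,q_uI_d)$, with any $\theta$. By convexity, averaging $S$ over time reversal and the spatial orthogonal group does not increase $L$. So we may take $S=\diag(s_t,s_uI_d)$, for which
\[
L(S)=\tfrac12(q_ts_t+dq_us_u)+T,\qquad T=\zeta\sqrt{c_\kappa\Psi(I)}\,s_t^{-\kappa_t/4}s_u^{-\kappa_u/4}.
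\]
The minimum is attained where $s_t=\kappa_tT/(2q_t)$ and $s_u=\kappa_uT/(2dq_u)$, and it equals $(1+\kappa/4)T$. Solving for $T$ and using $\mu^t/\mu^s=s_u/s_t$ proves i) and ii).

For iii), let $K=K_{\theta,S_0}$. By \eqref{F} with $\tau=0$ and Lemma \ref{lem-pot} iii), every $\nu$ of finite energy satisfies
\[
L[\nu]\ge L_0+\zeta\Big(\En(\nu)^{1/2}-\En(K)^{-1/2}\int\F K\,\overline{\F\nu}\,d\mu\Big)\ge L_0 .
\]
Equality forces $\F\nu$ to be proportional to $\F K$, and hence $\nu=K$. A sequence with $L[\nu_k]\to L_0$ is tight, and $L[\cdot]$ is weakly lower semicontinuous, so $\nu_k\to K$. Densities that are nonincreasing along rays satisfy $\int\varphi(z/t)\,d\nu\le t^D\int\varphi\,d\nu$ for all $t\ge1$ and $0\le\varphi\in C_c$. This property passes to weak limits, and it fails for $K$ when $\theta>2$.
\end{proof}

Table \ref{tab} evaluates these formulas in the plane. Longer memory in time shortens the temporal window relative to the spatial one, and longer memory in space does the opposite. As the total memory $\theta$ grows, the kernel flattens. It is uniform at $\theta=2$, and beyond that point it puts most weight near the edge of the window.

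\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$H$ & $\alpha$ & $\theta$ & Power $1-\theta/2$ & $\mu^t/\mu^s$ & Rate for $\beta_0$\\
\midrule
0.50 & 0 & 0 & 1 & 1 & $N^{-0.857}$\\
0.65 & 0 & 0.3 & 0.85 & 1.43 & $N^{-0.806}$\\
0.90 & 0 & 0.8 & 0.60 & 5 & $N^{-0.710}$\\
0.65 & 1 & 1.3 & 0.35 & 0.71 & $N^{-0.596}$\\
0.90 & 1.2 & 2 & 0 & 2 & $N^{-0.400}$\\
0.90 & 1.6 & 2.4 & $-0.20$ & 1 & $N^{-0.261}$\\
\bottomrule
\end{tabular}
\caption{Optimal weights for the intercept when $d=2$ and $q_t=q_u$. The rate for the slopes is $N^{-6/7}$ in every row.}
\label{tab}
\end{table}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem-fc}}\label{ap-fc}

Let $\Delta(y)=\prod_i(1-|y_i|)_+$. Then $\gamma(l)=\int\Delta(y-l)\Lambda(dy)\ge0$. By homogeneity, for $\varphi\in C_c$,
\[
\int\varphi\,d\Lambda_R=\int\sum_l\varphi(l/R)\Delta(Ry-l)\,\Lambda(dy).
\]
The integrand is the multilinear interpolant of $\varphi$, which converges to $\varphi$ uniformly, with bounded support. This proves the vague convergence. The growth bound follows because $\gamma\ge0$.

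The spectral density is a constant multiple of $f_{1,2H-1}\otimes f_{d,\alpha}$, where
\[
f_{k,a}(\xi)=\sum_{l\in\ZZ^k}|\xi+2\pi l|^{-a}\prod_{i=1}^k\frac{4\sin^2(\xi_i/2)}{(\xi_i+2\pi l_i)^2}.
\]
On $[-\pi,\pi]^k$, the terms with $l\ne0$ and their gradients are $O\big(\prod_i(1+l_i^2)^{-1}\big)$, so their sum is Lipschitz. The term $l=0$ is bounded below by a positive constant. It becomes Lipschitz after multiplication by $\big(\sum_i(1-\cos\xi_i)\big)^2$, because $a<3$. This gives N2. \qed

\subsection{Proof of Lemma \ref{lem-pilot}}\label{ap-pilot}

All vectors are restricted to $I_m$. Let $\Sigma$ be the covariance matrix of $\epsilon$, so that $\|\Sigma\|\le Cm^\theta$. Let $\Pi$ be the projection onto the columns of $Z$. It has bounded rank and is independent of $\epsilon$. With $Y_l^\circ=\sum_i\beta_i^\circ(z_l)X_{l,i}$ we have $e-\epsilon=(I-\Pi)Y^\circ-\Pi\epsilon$. Since $\kappa\le4$,
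\[
|I_m|^{-1}\E\|e-\epsilon\|^2\le C(m/N)^4+Cm^{\theta-D}\le Cm^{-\kappa}.
\]
By the Cauchy--Schwarz inequality, replacing $e$ by $\epsilon$ changes $\hat\gamma(k)$ by $O(m^{-\kappa/2})$ in $L^1$. The resulting Gaussian quadratic form has mean $\gamma(k)+O(|k|/m)$. Its variance is at most $2|I_m|^{-2}\tr\Sigma^2\le Cm^{-\kappa}$. \qed

\subsection{Proof of Lemma \ref{lem-risk}}\label{ap-risk}

i) For a half-length $(x+o_P(1))h^2$, the supremum over $\B$ of the larger one-sided error probability tends to $1-\Phi((x-b)/\sqrt v)$. This limit is strictly decreasing in $x$, and it equals $\eta$ at $x=b+\zeta\sqrt v$.

ii) The class $\B$ contains $\pm\beta^N$. If $\rho_j(T)<\beta_j^N(0)$, then
\[
\PP_{\beta^N}(T\le0)+\PP_{-\beta^N}(T>0)\le2\eta .
\]
Given $X$, the two laws of $Y$ are Gaussian, with means $\pm s$ and a common covariance. By hypothesis, $s$ lies in the range of that covariance and has Mahalanobis norm at most $\Delta_N$. By the Neyman--Pearson lemma, the sum above is at least $2\E\Phi(-\Delta_N)\ge2\Phi(-\zeta')-o(1)$. This exceeds $2\eta$ for large $N$, whatever $T$ is. \qed

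\subsection{Proof of Lemma \ref{lem-pot}}\label{ap-pot}

Let $\jmath_a(r)=\Gamma(a+1)(2/r)^aJ_a(r)$, where $J_a$ is the Bessel function. Then $\jmath_a(r)=O(r^{-a-1/2})$ at infinity. For $b>-1$, the probability density on $\RR^k$ proportional to $(1-|z|^2)_+^b$ has Fourier transform $\jmath_{k/2+b}(|\xi|)$ and covariance $I/(k+2b+2)$. We use two Weber--Schafheitlin integrals \cite[\S10.22]{DLMF}. The first is
\begin{equation}\label{ws1}
\int_0^\infty r^{-3}J_a(r)^2dr=\frac1{4a(a^2-1)},\qquad a>1 .
\end{equation}
For $0<s<3$, let $P_s(x)$ be the integral $\int_0^\infty r^{s-1}\jmath_{1+s/2}(r)\cos(rx)\,dr$ divided by its value at $x=0$, which is positive. The integral converges absolutely, so $P_s$ is bounded and continuous. The second formula, also given in \cite[(2.10)]{FMMRSV}, is
\begin{equation}\label{ws2}
P_s(x)=1-sx^2\qquad\text{for }|x|\le1 .
\end{equation}

\medskip\noindent\emph{Proof of i).}
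The covariance is $S$ by the formula above, and $\F K(\xi)=\jmath_{1+\kappa/2}\big(\sqrt{(\kappa+4)\xi^TS\xi}\big)$. By homogeneity, $\mu=r^{\kappa-1}dr\,\mu_1(d\omega)$ in polar coordinates, for a finite measure $\mu_1$ on the sphere. Both $\En(K)$ and $\Psi(S)$ are then multiples of $\int(\omega^TS\omega)^{-\kappa/2}\mu_1(d\omega)$. By \eqref{ws1}, the respective factors are
\[
\frac{2^{\kappa+1}\Gamma(2+\kappa/2)\Gamma(\kappa/2)}{(\kappa+4)^{1+\kappa/2}}\qquad\text{and}\qquad\tfrac12\Gamma(\kappa/2).
\]
Their ratio is $c_\kappa$.

\medskip\noindent\emph{A one-dimensional inequality.}
Put $P_0=1$. We claim that
\begin{equation}\label{oned}
1-sx^2\le P_s(x)\le1\qquad\text{for }x\in\RR,\ 0\le s<3 .
\end{equation}
By \eqref{ws2} and evenness, it is enough to take $s>0$ and $x>1$. Let $k_s(y)=(1-y^2)_+^{(1+s)/2}$. Up to a positive factor, $P_s$ is obtained from $k_s$ by the Fourier multiplier $|\xi|^{s-1}$.
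\begin{itemize}
\item If $s<1$, then $P_s=c\,|\cdot|^{-s}*k_s$, which is decreasing and convex on $(1,\infty)$. It is $C^1$, because $r^s\jmath_{1+s/2}(r)$ is integrable. So on $(1,\infty)$ it lies below $P_s(1)$ and above its tangent at $1$, and this tangent lies above $1-sx^2$.
\item If $s=1$, then $P_s(x)=(1-x^2)_+$.
\item If $1<s<3$, the multiplier is a fractional Laplacian, so $P_s(x)=-c\int|x-y|^{-s}k_s(y)dy$ for $x>1$. This is negative and increasing. Hence $0\ge P_s(x)\ge P_s(1)=1-s\ge1-sx^2$.
\end{itemize}

\medskip\noindent\emph{Proof of ii).}
An invertible linear change of variables preserves the symmetry, nonnegativity, homogeneity and positive definiteness of $\Lambda$. We may therefore take $K=c(1-|z|^2)_+^{1-\theta/2}$. Since $\kappa+\theta=D\le4$, either $\kappa<3$ or $\theta\le1$.

If $\kappa<3$, we use plane waves as in \cite{CS,FMMRSV}. In this case $\F K\in L^1(\mu)$, and
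\[
U(z)=\int e^{iz\cdot\xi}\F K(\xi)\,\mu(d\xi)=c\int P_\kappa(z\cdot\omega)\,\mu_1(d\omega).
\]
The claim follows from \eqref{ws2} and \eqref{oned}, with $M=c\kappa\int\omega\omega^T\mu_1(d\omega)$.

If $\theta=0$, then $\Lambda$ is a multiple of $\delta_0$ and $U=c(1-|z|^2)_+$, so the claim is clear.

If $0<\theta\le1$, we use the method of rotations. The kernel $K$ is continuous, and so is $U$. By homogeneity and symmetry of $\Lambda$, there is a finite measure $\Lambda^\flat\ge0$ on the sphere such that
\[
U(z)=\int u_\omega(z)\,\Lambda^\flat(d\omega),\qquad u_\omega(z)=c_\theta'\int_\RR|r|^{\theta-1}\big(1-|z+r\omega|^2\big)_+^{1-\theta/2}dr,
\]
where $c_\theta'$ is chosen so that $u_\omega(0)=1$. Put $s=1-\theta$, $x=z\cdot\omega$ and $y=1-|z|^2+x^2\le1$. Then $1-|z+r\omega|^2=y-(r+x)^2$. Rescaling gives $u_\omega(z)=yP_s(x/\sqrt y)$ if $y>0$, while $u_\omega(z)=0$ if $y\le0$. In both cases \eqref{oned} gives
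\[
1-|z|^2+\theta x^2=y-sx^2\le u_\omega(z)\le1 .
\]
The left inequality is an equality when $x^2\le y$, that is, when $|z|\le1$. Also $u_\omega\ge0$. Integrating in $\omega$ proves the claim, with $M=\int(I-\theta\omega\omega^T)\Lambda^\flat(d\omega)$.

\medskip\noindent\emph{Proof of iii).}
The function $K*\phi_{\varepsilon I}$ is a Schwartz function, so
\[
(U*\phi_{\varepsilon I})(z)=\int e^{iz\cdot\xi}\,\F K(\xi)\,e^{-\varepsilon|\xi|^2/2}\mu(d\xi).
\]
Integrate against $\nu$ and let $\varepsilon\downarrow0$. Dominated convergence applies on the left because $U$ is bounded and continuous. It applies on the right because $\F K,\F\nu\in L^2(\mu)$. \qed

\subsection{Proof of Lemma \ref{lem-sums}}\label{ap-sums}

Define $\mathcal V_R(\varphi)\ge0$ by
\[
\mathcal V_R(\varphi)^2=R^\kappa\sum_{l,l'}|\gamma(l-l')|\,|w_l(\varphi)|\,|w_{l'}(\varphi)| .
\]
Conditioning on $(A_l)$ and using Minkowski's inequality, we get
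\begin{equation}\label{mink}
\Big\|\sum_lw_l(\varphi)A_l\Big\|_{L^k}\le\|\varphi\|_1,\qquad R^{\kappa/2}\Big\|\sum_lw_l(\varphi)A_l\epsilon_l\Big\|_{L^k}\le C_k\mathcal V_R(\varphi).
\end{equation}
For $\varphi$ supported in a fixed ball, N1 gives
\begin{equation}\label{sup}
\mathcal V_R(\varphi)\le C\|\varphi\|_\infty .
\end{equation}
If $\varphi\in C_c$, then $R^D\sum_lw_l(\varphi)w_{l+l'}(\varphi)=(\varphi*\check\varphi)(l'/R)+o(1)$ uniformly in $l'$, and both terms vanish for $|l'|>CR$. Hence
\[
R^\kappa\Var\Big(\sum_lw_l(\varphi)\epsilon_l\Big)=\int\varphi*\check\varphi\,d\Lambda_R+o(1)\to\En(\varphi).
\]
This proves i) for $\varphi\in C_c$.

\medskip\noindent\emph{The edge of the kernel.}
Take $\Theta$ small, compact and convex. For $\vartheta\in\Theta$, let $y(z)$ be the expression in parentheses in \eqref{kernel}. For $0<\delta<1/4$, split
\[
K_\vartheta=K_\vartheta^\delta+\bar K_\vartheta^\delta,\qquad K_\vartheta^\delta=K_\vartheta\min\{1,(y/\delta-1)_+\}.
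\]
The function $K_\vartheta^\delta$ is continuous. The exponent of $y$ is bounded away from $-1$ on $\Theta$, so
\begin{equation}\label{split}
\|K_\vartheta^\delta-K_{\vartheta'}^\delta\|_\infty\le C\delta^{-2}|\vartheta-\vartheta'|,\qquad \|\bar K_\vartheta^\delta\|_1\le C\delta^c .
\end{equation}
We claim that
\begin{equation}\label{edge}
\mathcal V_R(\bar K_\vartheta^\delta)\le C\delta^c .
\end{equation}
If $\theta<2$, the exponent is positive on $\Theta$, and \eqref{edge} follows from \eqref{sup}.

Let $\theta\ge2$, so that $D\ge3$. Up to a linear map, $\bar K=\bar K_\vartheta^\delta$ is a mixture of uniform measures on spheres with radii in $[1/2,1]$. Take two such radii $r,r'$ and independent uniform unit vectors $\omega,\omega'$. The length $x=|r\omega+r'\omega'|$ satisfies $x^2=r^2+r'^2+2rr'T$, where $T$ has density $c(1-T^2)^{(D-3)/2}$ and $1-T^2\le4x^2$. Thus $x$ has density at most $Cx^{D-2}$. Dividing by the area of the sphere of radius $x$, we obtain
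\[
(\bar K*\bar K)(z)\le C\|\bar K\|_1^2/|z| .
\]
Since $\bar K$ is even and nonnegative,
\[
\sum_lw_l(\bar K)w_{l+l'}(\bar K)\le\int_{(l'+[-1,1]^D)/R}\bar K*\bar K\le\frac{C\|\bar K\|_1^2\,R^{1-D}}{1+|l'|}.
\]
As $\theta>1$, summing over dyadic shells in N1 gives $\sum_{|l'|\le CR}|\gamma(l')|/(1+|l'|)\le CR^{\theta-1}$. Hence $\mathcal V_R(\bar K)\le C\|\bar K\|_1$, and \eqref{edge} follows.

\medskip\noindent\emph{Proof of i) and ii).}
Apply \eqref{mink} separately to $K_\vartheta^\delta-K_{\vartheta'}^\delta$, $\bar K_\vartheta^\delta$ and $\bar K_{\vartheta'}^\delta$, with $\delta=|\vartheta-\vartheta'|^{1/3}$. The bounds \eqref{sup}, \eqref{split} and \eqref{edge} give ii). The same splitting with a fixed $\delta$ gives the moment bound in i) for $K=K_{\vartheta_0}$.

We have $K^\delta-K^{\delta'}=\bar K^{\delta'}-\bar K^\delta$. The continuous case and \eqref{edge} therefore give $\En(K^\delta-K^{\delta'})^{1/2}\le C(\delta^c+\delta'^c)$. By Fatou's lemma, $\En(K^\delta-K)^{1/2}\le C\delta^c$. Consequently,
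\[
\limsup_{R\to\infty}\Big|R^{\kappa/2}\sd\Big(\sum_lw_l(K)\epsilon_l\Big)-\En(K)^{1/2}\Big|\le C\delta^c
\]
for every $\delta$, which completes i).

\medskip\noindent\emph{Proof of iii).}
Evenness is clear. By N1, each derivative of $U_R$ converges pointwise and is locally bounded uniformly in $R$. This gives convergence in $C^2$ on compact sets. The quadratic form in \eqref{psd} is nonnegative and invariant under translations, so by the Cauchy--Schwarz inequality
\[
U_R(z)^2\le\int\varphi_1*\varphi_1\,d\Lambda_R\int\varphi_2*\varphi_2\,d\Lambda_R\le C .
\]
Finally, let $\Xi=R^{-D}\sum_l\varphi(l/R)\epsilon_l$. Then $U_R(l/R)=R^\kappa\Cov(\epsilon_l,\Xi)$, and
\[
R^\kappa\Var\Xi=R^{-D}\sum_l(\varphi U_R)(l/R)\to\En(\varphi).
\]
The Cauchy--Schwarz inequality for $\Cov(\sum a_l\epsilon_l,\Xi)$ gives \eqref{cm}. \qed

\subsection{Proof of Lemma \ref{lem-per}}\label{ap-per}

First replace $a_N$ by an even real trigonometric polynomial $P$, with coefficients $P_k$. The inner product is then
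\[
\sum_kP_k\,R^{-D}\sum_l\varphi\big((l+k)/R\big)\psi_N(l/R)\,X_{l+k,i}X_{l,i'} .
\]
By \eqref{lln} and the uniform continuity of $\varphi$, the assertion holds with $\int P\,(f_X)_{ii'}\,d\lambda$ in place of $\I_{ii'}$, and with zero if $i'=0$.

Take $\psi_N=\varphi$ and $i'=i$ in this statement. It shows that the even random measures
\[
\Big|\sum_l(\Dg_\varphi x^i)_l\,e^{il\cdot\xi}\Big|^2\lambda(d\xi)
\]
converge weakly, in probability, to $(\int\varphi^2)(f_X)_{ii}\,\lambda$.

The set $\{g=0\}$ is closed and $\lambda$-null, and $1/f=g^2/\tilde f$ is bounded and continuous outside it. Given $\varepsilon\in(0,1)$, choose a symmetric open neighborhood $O$ of this set whose closure has measure at most $\varepsilon^2$ under $(\tr f_X)\lambda$. Choose $P$ within $\varepsilon$ of $1/f$ outside $O$, with $|P|\le1+\sup(1/f)$. By Parseval's identity and the weak convergence,
\[
\|\Tp_{a_N-P}\Dg_\varphi x^i\|\le C\varepsilon+o_P(1),\qquad \Big\|\int Pf_X\,d\lambda-\I\Big\|\le C\varepsilon .
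\]
Since $\|\Dg_{\psi_N}x^{i'}\|=O_P(1)$ and $\varepsilon$ is arbitrary, the lemma follows. \qed

\end{document}
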